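\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{\boldsymbol{P}\{#1\}}
\newcommand{\E}[1]{\boldsymbol{E}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\Large A Concavity Principle for the Norm of}
\vskip .4cm
\centerline{\Large Gaussian Random Vectors}
\vskip .8cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 1cm

{\bf Abstract:} Let $X$ be a non-zero mean zero Gaussian random vector in a separable Banach space, let $N$ be a standard Gaussian random variable, and define $A(t)$ by $\pk{\norm X\le t}=\pk{|N|\le A(t)}$. We prove that $\ln A(t)$ is a concave function of $\ln t$. This strengthens both the S-inequality of Lata{\l}a and Oleszkiewicz and the B-theorem of Cordero-Erausquin, Fradelizi and Maurey, and neither is used in the proof. It yields two-sided bounds for the tail of $\norm X$ at finite levels, a monotone form of the asymptotics of its density, and the optimal bound $\pk{\norm X>t\,\E{\norm X^2}^{1/2}}\le \pk{|N|>t}$ for $t\ge1.45$.

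{\it Key words and phrases: Gaussian distribution; Elliptical distribution; Tail approximation; S-inequality; B-theorem; Ehrhard inequality; Maximum principle.}

\section{Introduction}
Let $X$ be a mean zero Gaussian random vector in a separable Banach space, not almost surely zero. Suppose first that the norm is Euclidean and that the largest eigenvalue $\lambda_1$ of the covariance matrix has multiplicity $m$. Then H\"usler et al.\ (2002) show that for an explicit $c>0$
\begin{equation}\label{HLS}
\pk{\norm X>\sqrt{\lambda_1x}}=(1+o(1))\,c\,x^{m/2-1}e^{-x/2},\quad x\to\infty .
\end{equation}
Hashorva (2008) extends this to elliptical random vectors and finds the asymptotics of the density of $\norm X$. Hashorva et al.\ (2015) treat smooth homogeneous functionals with a non-degenerate maximum. These results describe a limit and need some regularity of the norm. We ask what shape the distribution of $\norm X$ must have at all levels and for all norms.

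Let $N$ be a standard Gaussian random variable with density $\varphi$ and distribution function $\Phi$, and put $\Psi(a):=\pk{|N|\le a}$. We compare $\norm X$ with $|N|$ through
\begin{equation}\label{A}
A(t):=\Psi^{-1}(\pk{\norm X\le t}),\qquad \kappa(t):=tA'(t)/A(t),\quad t>0,
\end{equation}
where $A'$ is the right derivative. If $X$ is one-dimensional, then $\kappa\equiv1$. Two well-known theorems restrict $\kappa$ in general; see Lata{\l}a (2002) for their history. The S-inequality, conjectured by Shepp and proved by Lata{\l}a and Oleszkiewicz (1999), states that $\kappa\ge1$. The B-theorem, conjectured by Banaszczyk and proved by Cordero-Erausquin et al.\ (2004), states that $\ln\pk{\norm X\le e^x}$ is concave in $x$. Equivalently, the product of $\kappa$ and the decreasing function $2A\varphi(A)/\Psi(A)$ is non-increasing. The first theorem was proved by symmetrisation and the second by a Poincar\'e inequality.

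Our main result (Theorem \ref{T1}) is that
\begin{equation}\label{main}
\kappa\ \text{ itself is non-increasing.}
\end{equation}
Since $\kappa(t)\to1$ as $t\to\infty$, this contains both theorems, and unlike the B-theorem it is an equality for one-dimensional vectors. It also determines the heaviest possible tail of a Gaussian norm with a given moment, beyond an explicit level. For instance,
\begin{equation}\label{tail2}
\pk{\norm X>t\,\E{\norm X^2}^{1/2}}\le \pk{|N|>t},\quad t\ge1.45 .
\end{equation}
For the Euclidean norm this is due to Sz\'ekely and Bakirov (2003), who obtain it for $t^2\ge1.54$. For general norms the standard bound is $4e^{-t^2/8}$, see Ledoux and Talagrand (1991). To our knowledge, \eqref{main} and \eqref{tail2} are new for general norms. Statement \eqref{main} does not hold for all elliptical laws (Example 2), whereas a version of \eqref{tail2} passes to Gaussian scale mixtures.

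We derive \eqref{main} from a bound on the second variation of the Gaussian measure of a smooth symmetric convex body (Theorem \ref{T2}). The closest earlier results known to us are the dimensional Brunn--Minkowski inequality of Eskenazis and Moschidis (2021), which our bound implies, its refinements in Livshyts (2021), and the stability of the B-theorem in Herscovici et al.\ (2023). Ammari (2026) and Byczkowski et al.\ (2026) contain recent work on related Brunn--Minkowski and Ehrhard type inequalities.

The proof extends the bound to non-symmetric bodies, in a form which is an equality for all strips, and propagates it along the heat flow. The use of the heat flow for such inequalities goes back to Bakry and Ledoux (1996) and Borell (2003). We use the tensor maximum principle of Hamilton (1982), with the gain from varying the null vector as in Andrews (2007).

Section 2 collects notation and some identities for strips. The main results are stated in Section 3, and they are proved in Section 4.

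\section{Preliminaries}
Write $\gamma_d$ for the standard Gaussian measure on $\R^d$, $d\ge2$, and $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix. Put $I:=\varphi\circ\Phi^{-1}$; this function is concave, with $I'=-\Phi^{-1}$. A convex body is called smooth if its boundary is $C^\infty$ with positive curvature.

By Ehrhard (1983), for convex bodies $K,L$ the function $\lambda\mapsto\Phi^{-1}(\gamma_d((1-\lambda)K+\lambda L))$ is concave on $[0,1]$. For $X$ as above let $\sigma^2$ be the supremum of $\E{x^*(X)^2}$ over the dual unit ball. Then $0<\pk{\norm X\le t}<1$ for $t>0$, and $t^{-2}\ln\pk{\norm X>t}\to-1/(2\sigma^2)$ (see Ledoux and Talagrand (1991), Chapter 3). Hence
\begin{equation}\label{lim}
A(t)/t\to1/\sigma,\quad t\to\infty .
\end{equation}

For a measurable $f:\R^d\to[0,1]$ set
$$u:=\int f\,d\gamma_d,\quad p:=\int xf\,d\gamma_d,\quad M:=\int(\Id-xx^\top)f\,d\gamma_d,\quad r:=|p|,\quad D:=\tr M .$$
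We have $r<I(u)$ unless $f$ is a.e.\ $0$, $1$ or the indicator of a half-space. For the strip $\{|x_1-s|\le a\}$ with $a>0$, $s\ge0$ and $a_\pm:=a\pm s$, the values of $u,r,D$ are
$$u=\Phi(a_+)+\Phi(a_-)-1,\quad r=\varphi(a_-)-\varphi(a_+),\quad G:=a_+\varphi(a_+)+a_-\varphi(a_-).$$
If negative $s$ is allowed, $(a,s)\mapsto(u,r)$ is an analytic diffeomorphism onto $\{0<u<1,\ |r|<I(u)\}$. So we regard $a$, $s\ge 0$ and $G$ as functions of $(u,r)$, also when $f$ is not a strip. Define further
$$y:=as,\quad \theta:=\tanh y,\quad \mu:=\frac y\theta,\quad n:=\frac{2y}{\sinh2y}=\mu(1-\theta^2),\quad \beta:=1-\frac{1+n}{2\mu},$$
$$\eta:=(1-n)(1-\beta)+\beta n,\quad \ell:=\frac{nr}s,\quad k:=\frac{a\theta-s}r,\quad Z:=G+2sr .$$
The functions $n,\ell,k,G,Z$ are even in $s$, hence smooth in $(u,p)$. At $r=0$
\begin{equation}\label{r0}
u=\Psi(a),\quad n=1,\quad \ell=G=Z=2a\varphi(a),\quad k=(a^2-1)/G .
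\end{equation}
Since $r=2\sqrt{\varphi(a_+)\varphi(a_-)}\sinh y$, we have
$$G=r(a/\theta-s)=kr^2+\ell,\quad nZ=\ell(\mu+s^2),\quad kZ+n=a^2-s^2,\quad \ell=2a(1+\theta)\varphi(a_+).$$
As functions of $y>0$, $\mu$ and $\beta$ increase and $n$ decreases. From $n<1<\mu\le1+y^2/3\le(1+1/n)/2$ we get
\begin{equation}\label{elem}
2\mu\le1+1/n,\quad 0<\beta\le\min(1-n,\theta^2),\quad 2\beta\mu\le1/n-n .
\end{equation}

A prime denotes $d/dy$. The subscript $s$ denotes the derivative in $s$ at fixed $a$, and the subscript $r$ the derivative in $r$ at fixed $u$. With $\LL_0:=\frac12(a\partial_a+s\partial_s+\partial_s^2)$ one finds
\begin{gather*}
n'=-2\beta n/\theta,\quad n''/n'=(1-n)/(\beta y)-2\theta,\quad s_r=1/\ell,\quad a_r=\theta/\ell,\quad G_r=-2s,\quad Z_r=2s/n,\\
u_s=-r,\quad r_s=G,\quad Z_s=r(kZ+n+1),\quad \LL_0r=-r/2,\quad \LL_0G=-G,\quad \LL_0Z=G .
\end{gather*}

\begin{lem}\label{L0}
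For $r>0$ and $J:=n(1-n)/(sr)$ we have
\begin{gather}
k_r=-\frac{n_r}Z=\frac{2\beta n}{r\ell},\qquad rk_s=n-1-k^2r^2,\qquad rn_s=G-nZ-(1+n)kr^2,\label{i1}\\
\ell\,((k_r)_s+2krk_r)=2J,\qquad \tfrac12\ell^2k_{rr}=J+\frac{ns\eta}{r\mu},\label{i2}\\
\LL_0k+2krk_s+k^3r^2=J,\qquad \LL_0n+krn_s+n^2=n-ZJ .\label{i3}
\end{gather}
\end{lem}
{\bf Proof:} Differentiating $kr=a\theta-s$ gives $(kr)_s=k\ell+n-1$ and $\ell(kr)_r=k\ell+2\beta n$. Together with $y_r=(a+s\theta)/\ell$ and $rn_s=-2\beta\mu\ell$ this yields \eqref{i1}. Next, $k_r=-n'e^{a^2+s^2}\pi/(2a)$, and logarithmic differentiation gives
$$\frac{(k_r)_s}{k_r}=\frac{1-n}{\beta s}-2kr,\qquad \frac{\ell k_{rr}}{k_r}=\frac{s(2n-1)}\mu+\frac{1-n}\beta\Bigl(\frac1s+\frac s\mu\Bigr),$$
which is \eqref{i2}. Finally, $\partial_a=(\ell\partial_r-\partial_s)/\theta$ and \eqref{i1} give $r\LL_0k=-Gk_s-kr(k\ell+n-1)$, while $\LL_0n+krn_s=a^2(\theta n'+n''/2)=-n(1-n)\mu/s^2$. These imply \eqref{i3}. \QED

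We apply these formulas along the heat flow. At $(x,\tau)\in\R^d\times(0,\infty)$ let $u,p,M,D$ be the quantities associated with $f(x+\sqrt\tau\,\cdot)$. Let $\nabla$ be $\sqrt\tau$ times the gradient in $x$, and put $\LL:=\tau(\frac12\Delta-\partial_\tau)$. Then
$$\nabla u=p,\quad \nabla p=-M,\quad \LL u=0,\quad \LL p=-p/2,\quad \LL M=-M .$$
At a point with $r>0$ choose coordinates with $p=re_1$, and set
$$\xi:=(Ge_1-Me_1)/\ell,\qquad Y:=n(|M|^2-|Me_1|^2)/\ell^2 .$$
Then $\nabla r=-Ge_1+\ell\xi$ and $\LL r=-r/2+\ell Y/(2s)$. For a strip, $\xi=0$, $Y=0$ and $\LL$ acts as $\LL_0$. By the chain rule, any smooth $F=F(u,r)$ therefore satisfies
\begin{equation}\label{chain}
\nabla F=-F_se_1+\ell F_r\xi,\qquad \LL F=\LL_0F+\frac{\ell F_r}{2s}Y-\ell(F_r)_s\xi_1+\frac12\ell^2F_{rr}|\xi|^2 .
\end{equation}

\section{Main Results}
Throughout this section $X$ is a mean zero Gaussian random vector in a separable Banach space, not almost surely zero, and $A,\kappa$ are given by \eqref{A}.

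\subsection{The Distribution of the Norm}
\begin{theo}\label{T1}
The function $x\mapsto\ln A(e^x)$ is concave on $\R$.
\end{theo}

\begin{korr}\label{K1}
The function $\kappa$ is non-increasing with limit $1$, and $\norm X$ has the density
\begin{equation}\label{dens}
\kappa(t)\,2A(t)\varphi(A(t))/t,\quad t>0 .
\end{equation}
Furthermore, for $0<t_0<t_1<t$ and $\kappa_0:=\ln(A(t_1)/A(t_0))/\ln(t_1/t_0)$
\begin{equation}\label{two}
\pk{|N|>A(t_1)(t/t_1)^{\kappa_0}}\le\pk{\norm X>t}\le\pk{|N|>A(t_1)\,t/t_1}.
\end{equation}
\end{korr}

\begin{remark}
1. The upper bound in \eqref{two} is the S-inequality. The lower bound is the new one. The two bounds coincide when $X$ is one-dimensional.\\
2. The B-theorem follows by composing $\ln A(e^x)$ with the increasing concave function $\ln\Psi(e^x)$.\\
3. By \eqref{lim} and \eqref{dens}, the density of $\norm X$ is asymptotically $t\sigma^{-2}\pk{\norm X>t}$. This is the von Mises relation which gives density convergence of sample maxima in Hashorva (2008). Formula \eqref{dens} is an exact version of it with a monotone correction factor.
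\end{remark}

For $q>0$ put
$$m_q:=\Bigl(\frac{\E{\norm X^q}}{\E{|N|^q}}\Bigr)^{1/q},\qquad a_q:=\exp\Bigl(\frac{\E{|N|^q\ln|N|}}{\E{|N|^q}}\Bigr).$$
In particular $a_1=1.059\ldots$ and $a_2=1.440\ldots$, so the case $q=2$ of the next result gives \eqref{tail2}.

\begin{korr}\label{K2}
For every $q>0$
\begin{equation}\label{tail}
\pk{\norm X>m_qa}\le\pk{|N|>a},\quad a\ge a_q,
\end{equation}
with equality if $X$ is one-dimensional. If $W>0$ is independent of $X$ and $N$, then the elliptical vector $WX$ satisfies $\pk{\norm{WX}>t}\le\pk{m_qW\max(|N|,a_q)>t}$ for all $t>0$.
\end{korr}

Some restriction on $a$ is needed in \eqref{tail}, because $\norm X$ can be nearly constant. We do not claim that $a_q$ is the smallest possible threshold.

\medskip
{\bf Example 1.} (Euclidean norm) In the setting of \eqref{HLS} we have $A(\sqrt{\lambda_1x})^2=x-(m-1)\ln x+O(1)$ as $x\to\infty$. Thus \eqref{HLS} describes how $\ln A(e^x)$ approaches its asymptote of slope one. Theorem \ref{T1} adds that the whole curve is concave, for every choice of the eigenvalues.

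\medskip
{\bf Example 2.} (A non-Gaussian elliptical vector) Let $X$ be uniform on the Euclidean unit ball of $\R^3$, and define $A$ with $|X_1|$ in place of $|N|$. Then $3A(t)-A(t)^3=2t^3$, so $\kappa(t)\to\infty$ as $t\uparrow1$. Hence the analogue of Theorem \ref{T1} fails.

\subsection{The Second Variation of the Gaussian Measure}
Theorem \ref{T1} rests on the case $L=2K$ of the following inequality.

\begin{theo}\label{T2}
Let $K,L\subset\R^d$, $d\ge2$, be smooth convex bodies with $K=-K$. Put $g(\lambda):=\gamma_d((1-\lambda)K+\lambda L)$, $a:=\Psi^{-1}(\gamma_d(K))$ and $D:=\int_K(d-|x|^2)\,d\gamma_d$. Then
\begin{equation}\label{second}
g''(0)\le-\Bigl(\frac1D+\frac{a^2-1}{2a\varphi(a)}\Bigr)g'(0)^2 .
\end{equation}
\end{theo}

\begin{remark}
Both sides of \eqref{second} agree when $K$ and $L$ are parallel symmetric strips. We have $D\le d\,\gamma_d(K)$ and $(1-a^2)\Psi(a)\le2a\varphi(a)$. Hence for symmetric $K$ and $L$, \eqref{second} implies that $g^{1/d}$ is concave, which is the theorem of Eskenazis and Moschidis (2021).
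\end{remark}

\section{Related Results and Proofs}
We begin with two bounds on $M$ which need no convexity. In both, $f:\R^d\to[0,1]$ is measurable with $r<I(u)$, and $p=re_1$.

\begin{lem}\label{L1}
We have $M\le Q:=\operatorname{diag}(G,r/s,\ldots,r/s)$, where $r/s:=G$ if $r=0$.
\end{lem}
{\bf Proof:} Put $\lambda:=r/s$, $R:=1/n$, $L:=\coth y-1/y$ and $b:=(\lambda-G)/r=s-aL$. Then $Q=\lambda\Id-(b/r)pp^\top$ is smooth in $(u,p)$. For a unit vector $e$ write $Q_e:=e^\top Qe$. To bound $e^\top Me$ we may integrate out the directions orthogonal to $e$ and $p$, so we assume $d=2$. We first show that along the heat flow, for fixed $e$,
\begin{equation}\label{LQ}
\LL Q_e+Q_e\le0\quad\text{at points where } Me=Qe .
\end{equation}
The left side is a polynomial in $M$ with coefficients smooth in $(u,p)$, so we may assume $r>0$. Write $e=(\cos\alpha,\sin\alpha)$, $e^\perp=(-\sin\alpha,\cos\alpha)$ and $M=Q-\lambda m\,e^\perp(e^\perp)^\top$ with $m\in\R$. Then
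$$\ell\xi=-\lambda m\sin\alpha\;e^\perp,\qquad \ell^2Y/n=|Me_2|^2=\lambda^2(\sin^2\alpha+(1-m)^2\cos^2\alpha).$$
The angle $\alpha$ from $p$ to $e$ satisfies $r\nabla\alpha=Me_2$ and $r\LL\alpha=-\nabla r\cdot\nabla\alpha$. Since $Q_e=G+rb\sin^2\alpha$,
$$\LL Q_e=\cos^2\alpha\,\LL G+\sin^2\alpha\,\LL\lambda+\sin2\alpha\,\nabla b\cdot Me_2+(b/r)\cos2\alpha\,|Me_2|^2 .$$
Using \eqref{chain} and $\LL_0\lambda+\lambda=\lambda b/s$ we obtain $(\LL Q_e+Q_e)/\lambda=A_1\cos^4\alpha+A_2\sin^2\alpha\cos^2\alpha+A_3\sin^4\alpha$, with
\begin{align*}
A_1&=(1-m)^2(b/s-1),\qquad A_3=\lambda_r/(2s)-(\lambda_r)_sm+\lambda\lambda_{rr}m^2/2,\\
A_2&=2b/s-1+(1-m)^2(\lambda_r/2-b)/s+2m-Rm^2-2b_sm-2\lambda b_rm(1-m).
\end{align*}
Put $\omega:=a^2L/y$. We have $\lambda_r=-a(R-1)/y$ and $((R-1)/y)'=2RL/y$, and $R-1\ge2yL$ by \eqref{elem}. Therefore
\begin{gather*}
b/s=1-\omega,\quad b_s=1-a^2L',\quad \lambda b_r=1-a^2RL',\\
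\lambda_r/(2s)\le-\omega,\quad (\lambda_r)_s=-2R\omega,\quad \lambda\lambda_{rr}\le-2R^2\omega .
\end{gather*}
Hence $A_1=-\omega(1-m)^2$, $A_3\le-\omega(Rm-1)^2$ and
$$A_2\le(1-R)m^2-2(\omega-a^2L')+2a^2L'(1-m)(Rm-1).$$
The Langevin function $L$ is increasing and concave on $(0,\infty)$ with $L(0+)=0$, so $0\le a^2L'\le\omega$. This proves \eqref{LQ}.

By approximation we may assume that $f$ is smooth, takes values in $[\epsilon,1-\epsilon]$, and equals $1/2$ outside a compact set. Along the flow, $(u,p)$ then stays in a compact subset of $\{|p|<I(u)\}$, and $M$ is bounded. For $\tau\le1$, the matrix $Q-M$ is positive definite if $\tau$ is small or $|x|$ is large.

Let $j>1$ and $\delta\in(0,1)$. Suppose that $Q+\delta\tau^j\Id-M$ has a null vector $e$ at some first time $\tau\le1$. Then $\LL(Q_e+\delta\tau^j-e^\top Me)\ge0$ there, that is, $\LL Q_e+Q_e\ge(j-1)\delta\tau^j$. On the other hand, \eqref{LQ} applied to $M-\delta\tau^j\Id$ gives $\LL Q_e+Q_e\le c\,\delta\tau^j$, with $c$ depending only on $f$. For $j>c+1$ this is a contradiction. Letting $\delta\to0$ completes the proof. \QED

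\begin{lem}\label{L2}
If $r>0$, then $|\xi|^2\le c_y\xi_1$ with $c_y:=2(1+1/y)/(1+\theta)$.
\end{lem}
{\bf Proof:} For standard Gaussian $N_1,N_2$ with correlation $\rho$ let $F(\rho):=\E{[(a_+-N_1)(a_-+N_2)]_+}$. By the formula of Price (1958), which says that $d/d\rho$ acts under the expectation as the mixed second derivative,
$$-\frac{dF}{d\rho}=\pk{(a_+-N_1)(a_-+N_2)>0}=u+2\pk{N_1>a_+,N_2<-a_-}\le u+2\varphi(a_+)/a_+ .$$
For a unit vector $\nu$ with $\nu_1=\rho$ we have
$$a_+a_-u+a_+r-\rho a_-r-\rho u+\nu^\top Me_1=\int(a_+-x\cdot\nu)(a_-+x_1)f\,d\gamma_d\le F(\rho).$$
The value $F(1)$ equals the left side with $\rho=1$ and with $G$ in place of $\nu^\top Me_1$. Since $G-a_-r=2a\varphi(a_+)$ and $aa_+\ge y$, it follows that
$$-\ell\,\xi\cdot\nu\le(1-\rho)\,2a\varphi(a_+)(1+1/y)=(1-\nu_1)\ell c_y/2 .$$
As $\nu$ is arbitrary, $|\xi-c_ye_1/2|\le c_y/2$, which is the claim. \QED

The next lemma is the algebraic inequality to which the maximum principle will reduce.

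\begin{lem}\label{L3}
Let $y,s>0$, $w>-1$ and $t:=(\mu+w)/(\mu+w+s^2)$. Let $T$ be a symmetric matrix with $0\le T\le\operatorname{diag}(t,1/n,\ldots,1/n)$ and $\tr T\le t+w$. Put $\xi:=te_1-Te_1$ and $Y:=n(|T|^2-|Te_1|^2)$, and suppose that $|\xi|^2\le c_y\xi_1$. Then
$$\HH:=2(w+2\xi_1-Y-|\xi|^2)-\Bigl(4\beta w-\frac{4\beta^2w^2}{1+w}-\frac{\eta w^2}\mu\Bigr)|\xi|^2+\frac{w^2}{s^2}\bigl(\beta Y+(1-n)|\xi-e_1|^2\bigr)\ge0 .$$
\end{lem}
{\bf Proof:} Put $b:=s^2/(\mu+w)=1/t-1$, $H:=\xi_1/t\in[0,1]$, $q:=|\xi|^2/t$, and define $S$ by $t(1+w)S=w+2\xi_1-q-Y$. The matrix bounds give $T\operatorname{diag}(1/t,n,\ldots,n)T\le T$. Taking the trace and the first diagonal entry,
\begin{equation}\label{q1}
S\ge0,\qquad q\le H^2+H(1-H)/n .
\end{equation}
Moreover $w+2\xi_1-Y-|\xi|^2=t((1+w)S+bq)\ge0$. This settles the case $w\le0$.

Let $w>0$. The lower diagonal block of $T$ has trace at most $w+\xi_1$. From $T\ge0$ we get $|\xi|^2-\xi_1^2\le(t-\xi_1)(w+\xi_1)$ and $Y\le n(t+w)(w+\xi_1)$. Hence $q\le tH+w(1-H)$ and $t(1+w)S\ge(t+w)(H-n(w+\xi_1))$. As $t\le1$ and $S\ge0$,
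\begin{equation}\label{q2}
q\le H+w(1-H),\qquad S\ge(1-n)H-nw .
\end{equation}
In particular $q\le1+w$, so that
$$Y+|\xi-e_1|^2=1+w-t((1+w)S+bq)\ge t(1+w)(1-S)_+ .$$

By \eqref{elem}, $\eta\ge\beta(1-\beta)(1+n)$, and thus $\eta/\mu\ge2\beta(1-\beta)^2$. Further,
$$\frac\beta{1+w}+\frac{(1-\beta)^2}2\ge\frac1{2+w},$$
because this is equivalent to $((1-\beta)w-\beta)^2+(1-\beta)^2w+\beta^2\ge0$. So the bracket multiplying $|\xi|^2$ in $\HH$ is at most $4\beta wm$, where
$$m:=\min\Bigl(1-\frac{\beta w}{1+w},\ \frac2{2+w}\Bigr).$$
Put
$$B:=\frac{2\beta wm}{1+w}\le\min(1/2,\beta),\qquad q_*:=\frac{1+w}{2\beta m^2(\mu+w)}\ge\frac{(1+w)(2+w)^2}{8\beta(\mu+w)}.$$
Using $1-n\ge\beta$ and then the inequality of arithmetic and geometric means,
$$\frac{\HH}{2t(1+w)}\ge S+\frac{bq}{1+w}+\frac{\beta w^2(1-S)_+}{2b(\mu+w)}-Bq\ge S+B\sqrt{qq_*(1-S)_+}-Bq .$$
It suffices to show that
\begin{equation}\label{goal}
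Bq\le1\quad\text{and}\quad S\ge B(q-q_*).
\end{equation}
Indeed, the last lower bound for $\HH$ is concave in $S\in[0,1]$, and it is non-negative for $S\ge1$ when $Bq\le1$. It is also non-negative at $S_0:=B(q-q_*)_+$. This is clear for $q\le q_*$, and otherwise it follows from $q(1-S_0)-q_*=(q-q_*)(1-Bq)\ge0$.

To prove \eqref{goal} we use the monotonicity of $n,\mu,\beta,c_y$ in $y$ and their values at $y=1.8$:
$$n=0.1968\ldots,\quad \mu=1.9011\ldots,\quad \beta=0.6852\ldots,\quad c_y=1.5980\ldots$$

a) Let $y\ge1.8$. Then $c_y\le2(1-n)$, so $Bq\le c_yH/2\le(1-n)H\le1$, and $S\ge Bq-nw$ by \eqref{q2}. Since $m(\mu+w)\le\max(\mu,2)\le1/n$, we have $Bq_*=w/(m(\mu+w))\ge nw$. This gives \eqref{goal}.

b) Let $y<1.8$. Then $1/n<6$, so $q<2$ by \eqref{q1}, and $Bq\le1$. Since $8\beta\le5.5$ and $8\beta\mu\le10.5$,
\begin{equation}\label{Pi}
8\beta(\mu+w)(q_*-w)\ge w^3-w^2/2-5w/2+4 .
\end{equation}
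For $w\ge1$ the right side is at least $(w^3-5w+8)/2>0$. Then $q\le w\le q_*$, and \eqref{goal} holds.

For $w<1$ and $n\ge5/8$, \eqref{elem} gives $2\beta\mu\le1$. Then $q\le1\le q_*$, and \eqref{goal} holds again.

Finally let $w<1$ and $n<5/8$. Put $H_0:=nw/(1-n)$ and $q_0:=w+(1-w)H_0$. By \eqref{q2} and $B\le1-n$ we have $S\ge(1-n)(H-H_0)_+\ge B(q-q_0)$. So it remains to check that $q_0\le q_*$. By \eqref{elem},
$$8\beta(\mu+w)(q_0-w)\le w(1-w)(4+4n+8nw)\le w(1-w)(6.5+5w).$$
The right side of \eqref{Pi} exceeds the last expression by $6w^3+w^2-9w+4$. This is at least $w^2-w+4/9>0$, since $6w^3\ge8w-32/9$. \QED

We can now prove the extension of Theorem \ref{T2} to bodies without symmetry. For a smooth function $\psi$ on the unit sphere and small $|\lambda|$, let $K_{\lambda\psi}$ be the convex body with support function $h_K+\lambda\psi$.

\begin{theo}\label{T3}
Let $K\subset\R^d$, $d\ge2$, be a smooth convex body, let $u,r,D$ be associated with its indicator, and put $g(\lambda):=\gamma_d(K_{\lambda\psi})$. Then $D+nZ-G>0$ and
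$$g''(0)\le-\Bigl(k+\frac{n^2}{D+nZ-G}\Bigr)g'(0)^2 .$$
\end{theo}
{\bf Proof:} {\it Step 1: a quadratic form along the heat flow.} Let $\mathcal V$ be the span of $h_K$, $\psi$ and the linear functions. For $\phi\in\mathcal V$ near $0$ put $U:=\gamma_d((K_\phi-x)/\sqrt\tau)$. Subscripts from $\mathcal V$ denote directional derivatives at $\phi=0$. These solve the heat equation. We identify $\partial/\partial x_i$ with the corresponding element of $\mathcal V$, denoted by $e_i$. Ehrhard's inequality gives
\begin{equation}\label{Ehr}
-U_{\phi\phi}\ge c_EU_\phi^2,\qquad c_E:=\Phi^{-1}(u)/I(u),
\end{equation}
and in particular $D\ge c_Er^2$.

We also need that $\chi:=-(\ln U)_{\phi\phi}$ is positive for $\phi\ne0$. By log-concavity $\chi\ge0$, and by the Cauchy--Schwarz inequality
$$\LL\chi+\nabla\ln U\cdot\nabla\chi=|\nabla(\ln U)_\phi|^2\le-\tau(\Delta\ln U)\chi .$$
If $\chi$ vanishes at a point, the strong maximum principle makes it vanish at all earlier times. Then $U_\phi/U$ is constant in $x$ at those times. But $U$ is the heat extension of the indicator of $K$, and $U_\phi$ is that of the surface measure of $\partial K$ weighted by $\phi$ at the outer normal. As Gaussian convolution is injective, $\phi=0$. Consequently $-U_{\phi\phi}>0$ whenever $\phi\ne0$ and $U_\phi=0$. In particular $D>0$ where $r=0$.

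For fixed $u$, the function $k$ is strictly increasing in $r$ by \eqref{i1}, and $k\to c_E$, $n\to0$ as $r\uparrow I(u)$. So $k<c_E$, and
$$D+nZ-G=D-kr^2+\ell(\mu+s^2-1)>0 .$$
Fix $\delta>0$ and define
$$\varepsilon:=\delta(\tau+\tau^2)\int\operatorname{dist}(x+\sqrt\tau x',\partial K)^{-1/2}\gamma_d(dx'),$$
$$\bar D:=D+\varepsilon,\qquad\Lambda:=\bar D+nZ-G,\qquad C:=k+n^2/\Lambda .$$
The integral solves the heat equation, so $\LL\bar D<-\bar D$. We show that the form
$$\TT(\phi,\phi'):=-U_{\phi\phi'}-CU_\phi U_{\phi'}$$
is positive definite on $\mathcal V$ for all $x$ and all $\tau\le1$. The theorem follows by taking $(x,\tau)=(0,1)$ and letting $\delta\to0$.

{\it Step 2: $C<c_E$ outside a compact subset of $\R^d\times(0,1]$.} In this step $c$ denotes positive constants depending only on $K$. Put $j:=I(u)-r$. Integrate at fixed $u$ from $r$ to $I(u)$. By \eqref{i1} and the Cauchy--Schwarz inequality,
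$$n^2=\Bigl(\int Zk_r\,dr\Bigr)^2\le(c_E-k)\int Z^2k_r\,dr .$$
Here $Z^2k_r=2\beta(\mu+s^2)^2/s\le2a_+(1+a_+^2)$, because $\beta\le\theta^2$ and $\mu\le1+y$. Also $dr=2a\varphi(a_+)\,da_+$ with $a\le a_+$. Splitting the integral at $a_+=\sqrt{2\ln(1/j)}$ gives $n^2\le c\,j^{0.9}(c_E-k)$. Since $\Lambda\ge\varepsilon$, we have $C<c_E$ wherever $c\,j^{0.9}<\varepsilon$.

Let $K':=(K-x)/\sqrt\tau$ and $\varrho:=\operatorname{dist}(0,\partial K')$. Then $j\le I(u)\le ce^{-\varrho^2/c}$. We claim that also $j\le c\tau$. For this we may assume $\varrho\le\tau^{-1/4}$. Choose coordinates $v=(v_1,v')$ in which a nearest point of $\partial K'$ is $-he_1$, with $|h|=\varrho$ and $K'\subset P_h:=\{v_1\ge-h\}$. Concavity of $I$ and $r\ge p_1$ give
$$j\le\int_{P_h\setminus K'}(v_1+h)\,\gamma_d(dv).$$
The body $K'$ contains a ball of radius $1/(c\sqrt\tau)$ tangent at $-he_1$. So on $P_h\setminus K'$ either $v_1+h\le c\sqrt\tau|v'|^2$ or $v_1+h\ge1/(c\sqrt\tau)$. Each part contributes at most $c\tau$, which proves the claim.

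Thus $j^{0.9}\le c\tau^{0.8}e^{-\varrho^2/c}$, whereas $\varepsilon\ge\delta\tau^{3/4}(\varrho+\sqrt d)^{-1/2}$ by Jensen's inequality. Hence $C<c_E$ if $\tau$ is small or $|x|$ is large.

{\it Step 3: the inequality at a first degenerate point.} By Step 1, $\TT$ is positive definite wherever $C<c_E$. Suppose that it is not positive definite everywhere. By Step 2 there is a point with minimal $\tau$ at which it fails. Then $\TT\ge0$ up to this time, and at this point $\TT$ has a null vector $\phi$. By Step 1 we can normalise it by $U_\phi=1$. After a translation, a dilation and a rotation, the point is $(0,1)$ and $p=re_1$. These operations preserve $\LL\bar D<-\bar D$.

At this point $U_{\phi\phi'}=-CU_{\phi'}$ for all $\phi'\in\mathcal V$, so $\nabla U_\phi=-Cp$. Homogeneity says that the derivative of $U$ in the direction of the support function of the current body equals $-\tau\Delta U$. This gives $U_{h_K}=D$. Differentiating the same identity in the direction $\phi$ gives $U_{\phi h_K}+U_\phi=-\Delta U_\phi$. Therefore $\Delta U_\phi=CD-1$. Moreover,
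\begin{align*}
(\LL\TT)(\phi,\phi)&=-\LL C+2Cr\,\partial_1C-C^3r^2,\\
(\partial_i\TT)(\phi,e_l)&=-\partial_i\partial_lU_\phi-p_l\,\partial_iC+C^2p_ip_l+CM_{il}.
\end{align*}
For $\omega\in\R^d$ let $\Omega:=\omega_1\Id+\omega e_1^\top-e_1\omega^\top$. Its symmetric part is $\omega_1\Id$, and $\Omega e_1=\omega$, $\Omega^\top\Omega\le|\omega|^2\Id$. Put $\phi(x):=\phi+\sum_{i,l}x_i\Omega_{il}e_l$. The function $\TT(\phi(x),\phi(x))$ is non-negative for $\tau\le1$ and vanishes at $(0,1)$. Applying $\LL$ to it there gives
$$0\le(\LL\TT)(\phi,\phi)+2\omega_1(1+C^2r^2)-2r\,\omega\cdot\nabla C+|\omega|^2(D-Cr^2).$$
With $\rho:=Ce_1-\omega$ and $D\le\bar D$, this implies
\begin{equation}\label{touch}
\LL C-2r\rho\cdot\nabla C+Cr^2|\rho|^2-2\omega_1-|\omega|^2\bar D\le0 .
\end{equation}

{\it Step 4: contradiction.} Let $z$ be the value of $n/\Lambda$ at the point, treated as a constant. Put
$$P:=k+2zn-z^2(nZ-G),\qquad \zeta:=1-zZ,\qquad V:=\nabla n-z\nabla\Lambda .$$
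At the point, $\nabla C=\nabla k+z\nabla n+zV$ and $\LL C=\LL P-z^2\LL\bar D+|V|^2/\Lambda$. Also
$$|V|^2/\Lambda-2rz\,\rho\cdot V\ge-(C-k)r^2|\rho|^2 .$$
Since $\LL\bar D<-\bar D$, \eqref{touch} yields, for every $\omega$,
\begin{equation}\label{neg}
\LL P+z^2\bar D-2r\rho\cdot(\nabla k+z\nabla n)+kr^2|\rho|^2-2\omega_1-|\omega|^2\bar D<0 .
\end{equation}
By \eqref{i1}, as a function of $(u,r)$,
\begin{equation}\label{Pr}
P_r=\zeta^2k_r-4sz^2 .
\end{equation}

Suppose first that $r=0$. Then $z=1/\bar D$ and $0\le M\le G\,\Id$ by Lemma \ref{L1}. By \eqref{Pr} and $k_r\ge0$,
$$\LL P=\tfrac12P_{rr}|M|^2\ge-2z^2|M|^2/G\ge-2z .$$
For $\omega=-ze_1$ the left side of \eqref{neg} is $\LL P+2z\ge0$, a contradiction.

Now let $r>0$ and define $w$ by $\bar D=G+\ell w$. Then
$$\bar D-kr^2=\ell(1+w)>0,\qquad \Lambda=\ell(\mu+w+s^2),\qquad n\zeta=z\ell w,\qquad \zeta^2n/(sr)=z^2\ell w^2/s^2 .$$
Take $\omega=-z(e_1+v)$ with $v\in\R^d$, so that $\rho=\rho_0e_1+zv$ with $\rho_0:=k+z(1+n)$. By \eqref{chain}, the terms of \eqref{neg} which contain $v$ are
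$$2zv_1\bigl[1-z\bar D+kr^2\rho_0+r(k_s+zn_s)\bigr]-z^2\ell\bigl((1+w)|v|^2+4\beta w\,v\cdot\xi\bigr).$$
By \eqref{i1} the square bracket equals $n-z\Lambda=0$. With $v=-2\beta w\xi/(1+w)$ these terms add up to $4z^2\ell\beta^2w^2|\xi|^2/(1+w)$.

The terms free of $v$, $\xi$ and $Y$ are
$$\LL_0P+2r\rho_0(k_s+zn_s)+kr^2\rho_0^2+2z=\zeta^2J+2zn\zeta .$$
To verify this identity, compare powers of $z$. By \eqref{i1} and \eqref{i3}, the coefficients of $1$ and $z$ on the left are $J$ and $2(n-ZJ)$. Since $\LL_0(nZ-G)=Z\LL_0n+n_sZ_s+(1+n)G$, the coefficient of $z^2$ is
$$-Z(\LL_0n+krn_s)+(1+n)\bigl(rn_s-G+(1+n)kr^2\bigr)=Z^2J-2nZ .$$
Finally, by \eqref{chain}, \eqref{Pr}, \eqref{i2} and $zZ_s=r(\rho_0-k\zeta)$, the coefficients of $Y$, $\xi_1$ and $|\xi|^2$ are respectively
\begin{align*}
\ell P_r/(2s)&=\zeta^2\beta n/(sr)-2z^2\ell,\\
-\ell(P_r)_s-2r\rho_0\ell\zeta k_r&=-2\zeta^2J+4z^2\ell,\\
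\tfrac12\ell^2P_{rr}&=\zeta^2\bigl(J+ns\eta/(r\mu)\bigr)-4\beta zn\zeta-2z^2\ell .
\end{align*}
Adding everything, the left side of \eqref{neg} equals $z^2\ell\,\HH$, with $\HH$ as in Lemma \ref{L3}.

Put $T:=(M-Cpp^\top)/\ell$. This matrix is non-negative because $\TT\ge0$. We have $(G-Cr^2)/\ell=t$ with $t$ as in Lemma \ref{L3}. Hence $\tr T\le t+w$, and $\xi$ and $Y$ are the quantities defined from $T$ in that lemma. Its remaining assumptions hold by Lemmas \ref{L1} and \ref{L2}. So $\HH\ge0$, which contradicts \eqref{neg}. \QED

\textsc{Proof of Theorem} \ref{T2}. Since $K=-K$, we have $r=0$. Apply Theorem \ref{T3} with $\psi=h_L-h_K$ and use \eqref{r0}. \QED

\textsc{Proof of Theorem} \ref{T1}. Let $K\subset\R^d$ be a smooth symmetric convex body. Put $u(x):=\gamma_d(e^xK)$, $a:=\Psi^{-1}(u)$ and $G:=2a\varphi(a)$, and let dots denote derivatives in $x$. Apply Theorem \ref{T2} to the bodies $e^xK$ and $2e^xK$. Then $g'(0)=\dot u=D$ and $g''(0)=\ddot u-\dot u$, so \eqref{second} reads $\ddot u\le(1-a^2)\dot u^2/G$. Since $dG/du=1-a^2$,
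$$\frac{d^2}{dx^2}\ln a=\frac d{dx}\,\frac{\dot u}G=\frac{\ddot u}G-\frac{(1-a^2)\dot u^2}{G^2}\le0 .$$
Concavity is preserved under pointwise limits. So the conclusion extends to every closed symmetric convex set $K\ne\R^d$ with non-empty interior.

In the general case write $\norm X=\sup_i|x_i^*(X)|$ for a sequence of linear functionals, with $x_1^*(X)$ non-degenerate. Each probability $\pk{\max_{i\le j}|x_i^*(X)|\le t}$ has the form $\gamma_d(tK)$, and these probabilities decrease to $\pk{\norm X\le t}$ as $j\to\infty$. \QED

\textsc{Proof of Corollary} \ref{K1}. The concave function $\ln A(e^x)-x$ has a finite limit as $x\to\infty$ by \eqref{lim}. Hence its right derivative $\kappa(e^x)-1$ is non-increasing with limit $0$. Thus $A$ is locally Lipschitz on $(0,\infty)$ with $A(0+)=0$, and \eqref{dens} follows by differentiating $\Psi(A(t))$. For $t>t_1$ we have $1\le\kappa(t)\le\kappa_0$, which gives \eqref{two}. \QED

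\textsc{Proof of Corollary} \ref{K2}. By Corollary \ref{K1}, $A$ is an increasing bijection of $(0,\infty)$, and $\norm X$ has the same law as $A^{-1}(|N|)$. The function $\ln A^{-1}(e^x)$ is convex with slop'es in $(0,1]$. Put $t:=A^{-1}(a)$. A supporting line at $\ln a$ gives $A^{-1}(|N|)\ge t(|N|/a)^\alpha$ for some $\alpha\in(0,1]$.

The function $\alpha\mapsto\E{(|N|/a)^{\alpha q}}$ is convex, and its derivative at $\alpha=1$ is non-positive because $a\ge a_q$. So its minimum over $(0,1]$ is attained at $1$, and $\E{\norm X^q}\ge(t/a)^q\,\E{|N|^q}$. This means $t\le m_qa$, which is \eqref{tail}.

By \eqref{tail}, $\norm X$ is stochastically smaller than $m_q\max(|N|,a_q)$. The last claim follows by conditioning on $W$. \QED

\begin{thebibliography}{99}
\bibitem{Am} Ammari, B. (2026) Sharp Gaussian Brunn--Minkowski inequalities. arXiv:2611.22749.
\bibitem{An} Andrews, B. (2007) Pinching estimates and motion of hypersurfaces by curvature functions. {\it J. Reine Angew. Math.} {\bf 608}, 17--33.
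\bibitem{BL} Bakry, D., and Ledoux, M. (1996) L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. {\it Invent. Math.} {\bf 123}, 259--281.
\bibitem{Bo} Borell, C. (2003) The Ehrhard inequality. {\it C. R. Math. Acad. Sci. Paris} {\bf 337}, 663--666.
\bibitem{By} Byczkowski, T., Ma{\l}ecki, J., and \.Zak, T. (2026) Ehrhard-type inequalities for radial measures. arXiv:2611.27935.
\bibitem{CFM} Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004) The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\it J. Funct. Anal.} {\bf 214}, 410--427.
\bibitem{Eh} Ehrhard, A. (1983) Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} {\bf 53}, 281--301.
\bibitem{EM} Eskenazis, A., and Moschidis, G. (2021) The dimensional Brunn--Minkowski inequality in Gauss space. {\it J. Funct. Anal.} {\bf 280}, 108914.
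\bibitem{Ham} Hamilton, R.S. (1982) Three-manifolds with positive Ricci curvature. {\it J. Differential Geom.} {\bf 17}, 255--306.
\bibitem{Ha} Hashorva, E. (2008) Asymptotics of the norm of elliptical random vectors. arXiv:0812.4105.
\bibitem{HKP} Hashorva, E., Korshunov, D., and Piterbarg, V.I. (2015) Asymptotic expansion of Gaussian chaos via probabilistic approach. {\it Extremes} {\bf 18}, 315--347.
\bibitem{HLRV} Herscovici, O., Livshyts, G.V., Rotem, L., and Volberg, A. (2023) Stability and the equality case in the B-theorem. arXiv:2305.17794.
\bibitem{HLS} H\"usler, J., Liu, R., and Singh, K. (2002) A formula for the tail probability of a multivariate normal distribution and its applications. {\it J. Multivariate Anal.} {\bf 82}, 422--430.
\bibitem{La} Lata{\l}a, R. (2002) On some inequalities for Gaussian measures. {\it Proceedings of the International Congress of Mathematicians}, Vol. II, 813--822.
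\bibitem{LO} Lata{\l}a, R., and Oleszkiewicz, K. (1999) Gaussian measures of dilatations of convex symmetric sets. {\it Ann. Probab.} {\bf 27}, 1922--1938.
\bibitem{LT} Ledoux, M., and Talagrand, M. (1991) {\it Probability in Banach Spaces.} Springer, Berlin.
\bibitem{Li} Livshyts, G.V. (2021) On a conjectural symmetric version of Ehrhard's inequality. arXiv:2103.11433.
\bibitem{Pr} Price, R. (1958) A useful theorem for nonlinear devices having Gaussian inputs. {\it IRE Trans. Inform. Theory} {\bf 4}, 69--72.
\bibitem{SB} Sz\'ekely, G.J., and Bakirov, N.K. (2003) Extremal probabilities for Gaussian quadratic forms. {\it Probab. Theory Related Fields} {\bf 126}, 184--202.
\end{thebibliography}

\end{document}
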